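# Approximability of the Evasive Flow Capturing Problem on Planar and Bounded-Treewidth Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Evasive Flow Capturing Problem (EFCP), an authority places stations on a road network, and drivers avoid them whenever they can do so within $\lambda$ times their shortest distance. Road networks are nearly planar, and planarity yields good approximation algorithms for the multicut problem, which corresponds to unlimited deviations. We ask whether it also does so when deviations are bounded. We first prove that, unless P = NP, for every fixed rational $\lambda\ge1$ and every $\varepsilon\in(0,1)$, no polynomial algorithm approximates the EFCP within $2^{\log^{1-\varepsilon}n}$ on $n$-node planar networks. This holds with two-way roads, unit lengths and unit station costs. On such networks, the pathcut formulation has a polynomial integrality gap even for $\lambda=1$. We then introduce a hub formulation which, for fixed $\lambda$ and integer lengths given in unary, yields a polynomial $O(\log^2n)$-approximation algorithm on networks of bounded treewidth. Under these assumptions on tolerance and lengths, every minor-closed class of networks falls into one of the two cases.

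*Key words:* location, evasive flow capturing, length-bounded multicut, planar networks, treewidth, approximation

## 1. Introduction

This paper studies which road networks allow the Evasive Flow Capturing Problem (EFCP) to be solved with a good performance guarantee. In this problem, an authority locates inspection stations on the arcs of a network. Each unlawful driver takes a shortest station-free route, provided that its length is at most $\lambda$ times the shortest distance, and is deterred otherwise. The authority minimizes the cost of the stations plus the damage caused by undeterred drivers.

The EFCP was introduced by Marković, Ryzhov, and Schonfeld (2015). Arslan, Jabali, and Laporte (2018) derived a pathcut formulation and solved it by branch-and-cut on a California road network and on random 500-node networks. For $\lambda=1$, these instances required neither branching nor additional cuts. One would like to know whether some structural property of road networks guarantees good behavior, and planarity is the obvious candidate.

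Two neighboring models of driver behavior support this candidate. When drivers keep to fixed paths, as in Hodgson (1990), cost minimization is a set covering problem and admits a logarithmic ratio on every network. When drivers accept any detour, intercepting a given set of flows is the multicut problem. Multicut is very hard to approximate on general directed networks (Chuzhoy and Khanna 2009). However, it admits a constant ratio on undirected planar networks (Tardos and Vazirani 1993) and a ratio of $O(\log^2n)$ on directed planar networks (Kawarabayashi and Sidiropoulos 2021).

With bounded detours, intercepting one flow is the length-bounded cut problem (Baier et al. 2010). On general networks, it has no constant ratio under the Unique Games Conjecture (Lee 2017). On planar networks it is NP-hard (Fluschnik et al. 2018). With many flows, the only inapproximability we know of on planar networks is the constant factor inherited from multicut on trees (Garg, Vazirani, and Yannakakis 1997).

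There also exist exact algorithms for bounded treewidth. They handle one flow or a bounded number of terminals (Kolman 2017, Dvořák and Knop 2018), or require the treewidth to remain small after an edge is added between each origin and its destination (Etgar, Gilbert, and Tucker-Foltz 2026). They do not cover arbitrary sets of flows.

We show that the decisive property is bounded treewidth rather than planarity. For a fixed rational tolerance $\lambda\ge1$, our contributions are the following:

- We prove that the EFCP is NP-hard to approximate within $2^{\log^{1-\varepsilon}n}$ on planar two-way networks with unit lengths and unit station costs.
- We show that the pathcut relaxation has an integrality gap of $n^{\Omega(1)}$ on such networks, even when drivers use shortest paths only.
- We give an $O(\log^2n)$-approximation algorithm for any number of flows on directed networks of bounded treewidth. It is polynomial when the lengths are integers given in unary.
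- For such lengths, we deduce a dichotomy for all minor-closed classes of networks.

Section 2 defines the problem and states the main theorem. Section 3 contains the proofs, and conclusions follow in Section 4.

## 2. Formal Problem Definition

Let $G=(N,A)$ be a directed network with $n$ nodes. Arc $(i,j)$ has a positive integer length $d_{ij}$ and a station cost $w_{ij}\ge0$. The network is *two-way* if every arc has a reverse arc of the same length and cost. Planarity, treewidth and minors refer to the underlying undirected graph.

A flow $f\in F$ has an origin $s_f$, a destination $t_f\ne s_f$ reachable from it, and a damage $c_f\ge0$ per unit of distance. Let $\xi_f$ be the distance from $s_f$ to $t_f$, and let $L_f=\lfloor\lambda\xi_f\rfloor$. A simple $s_f$–$t_f$ path is *tolerable* if its length is at most $L_f$, and $P_f$ denotes the set of such paths.

A set of stations $X\subseteq A$ *covers* $f$ if it meets every path of $P_f$. Writing $\xi_f(X)$ for the distance from $s_f$ to $t_f$ in $(N,A\setminus X)$, the EFCP is to minimize

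$$
\operatorname{cost}(X)=\sum_{(i,j)\in X}w_{ij}+\sum_{f\text{ not covered by }X}c_f\,\xi_f(X).
$$

We denote the minimum by OPT. The pathcut model (PM) of Arslan, Jabali, and Laporte (2018) is

$$
\begin{aligned}
\text{(PM)}\quad\text{minimize}\quad&\sum_{(i,j)\in A}w_{ij}x_{ij}+\sum_{f\in F}\sum_{(i,j)\in A}c_fd_{ij}r^f_{ij}\\
\text{subject to}\quad&\sum_{(i,j)\in p}x_{ij}+u_f\ge1&&f\in F,\ p\in P_f\\
&r^f\text{ is an }s_f\text{–}t_f\text{ flow of value }u_f\ge0&&f\in F\\
&0\le r^f_{ij}\le1-x_{ij},\quad x_{ij}\in\{0,1\}&&f\in F,\ (i,j)\in A.
\end{aligned}
$$

These authors also fix some variables $r^f_{ij}$ to zero by preprocessing, which does not affect our results.

**Theorem 1.** *Fix a rational $\lambda\ge1$ and a minor-closed class $\mathcal G$ of graphs. Consider the EFCP on networks in $\mathcal G$, with integer lengths given in unary.*

*(a) If $\mathcal G$ contains all planar graphs and P $\ne$ NP, then for every $\varepsilon\in(0,1)$ no polynomial algorithm has ratio $2^{\log^{1-\varepsilon}n}$. This holds even for planar two-way networks with unit lengths and unit station costs.*

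*(b) If $\mathcal G$ omits some planar graph, then there is a deterministic polynomial algorithm with ratio $O(\log^2n)$.*

## 3. Methodology

Sections 3.1 and 3.2 construct the planar instances. Section 3.3 proves a geometric lemma, from which Section 3.4 derives Theorem 1(a) and the integrality gap. Sections 3.5 to 3.7 present the hub formulation, solve it and round it, which proves Theorem 1(b).

Both parts use the greedy set covering algorithm. On $q$ elements, its cost is at most $1+\ln q$ times that of any fractional cover (Chvátal 1979). Taking four times a probability distribution as the fractional cover gives the following statement.

**Lemma 1.** *Consider an explicitly given probability distribution on objects with nonnegative costs, and $q\ge1$ requirements, each met by a random object with probability at least $1/4$. One can select in polynomial time objects that together meet all requirements, at a total cost of at most $4(1+\ln q)$ times the expected cost of one object.*

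### 3.1. A Planar Construction

We reduce from the depth-three Minimum Monotone Satisfying Assignment problem (MMSA$_3$). An instance has variables $1,\dots,\nu$ and $J\ge1$ clauses. Clause $k$ consists of *terms* $T_{k,0},\dots,T_{k,h-1}$, which are nonempty sets of variables. By repeating terms, we assume that all clauses have the same number $h$ of terms. A set $Y$ of variables *satisfies* a clause if it contains one of its terms. The problem is to find a smallest set satisfying all clauses. Let $\tau\ge1$ be its size.

**Lemma 2** (Dinur and Safra 2004). *Unless P = NP, for every $\varepsilon\in(0,1)$ no polynomial algorithm approximates MMSA$_3$ within $2^{\log^{1-\varepsilon}s}$, where $s$ is the size of the instance.*

We place a copy of every variable at every point of a large grid. Each clause is represented by bundles of parallel roads that run across the grid in $h$ directions. All crossings become ordinary junctions, and the lengths will ensure that no driver can afford to turn onto a road of another direction. Using convexity to confine shortest paths to prescribed directions is a known device (Hesse 2003, Coppersmith and Elkin 2006).

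Set

$$
S=3hJ,\qquad H=4S,\qquad \ell=8hH,\qquad R=64h,
$$

$$
W=R\ell,\qquad M=R(hH+SW),\qquad Q=\nu+1,\qquad\rho=1+\frac1{2QH}.
$$

Points of the plane are written $(y,z)$, with $y$ horizontal. The *sites* are the points of $\Omega=\{1,\dots,W\}\times\{1,\dots,M\}$. The $W$ columns are divided into $R$ *windows* of $\ell$ consecutive columns. The *gate point* of variable $v$ at site $(y,z)$ is $(y,z+v/Q)$.

Let $\mathcal M=\{0,3,\dots,3(hJ-1)\}$, and partition these slopes among the clauses, $h$ slopes to each. For $m\in\mathcal M$ and $j\in\mathbb Z$, *strip* $(m,j)$ is the region

$$
jH\le z-my<(j+1)H .
$$

If a site lies in a strip, then its gate points lie in the interior of that strip. For $b\in\mathbb Z$, *bundle* $(m,b)$ is the union of the strips $(m,bh+a)$ for $a=0,\dots,h-1$. A bundle is *interior* if all its integer points with $1\le y\le W$ are sites.

For every interior bundle $(m,b)$, with $m$ assigned to clause $k$, draw two kinds of segments:

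- The *lanes* are the segments $z=my+jH$, $-H\le y\le W+H$, for $j=bh,\dots,bh+h$. Consecutive bundles share a lane.
- For each $a\in\{0,\dots,h-1\}$, each site in strip $(m,bh+a)$ and each $v\in T_{k,a}$, a *ramp* of slope $m+\rho$ passes through the gate point of $v$ at that site. It joins the two lanes that bound the strip.

These segments have *class* $m$. All slopes lie in $[0,S]$, and slopes of different classes differ by at least one. A ramp has horizontal extent $H/\rho<H$.

A lane contains no gate point, since its height is an integer in every column. A ramp contains exactly one gate point. Indeed, $i$ columns away from its own gate point, with $0<|i|<H$, its height is a multiple of $1/Q$ plus $i/(2QH)$, which is not a multiple of $1/Q$. Hence the ramps of one strip are pairwise disjoint, and any two segments share at most one point.

Place a node at every segment endpoint, every intersection, and every gate point that lies on a ramp. This gives a plane graph without vertical edges. Next, split each gate point $g$ that is a node into two nodes $g^-$ and $g^+$, joined by an edge called a *gate*. Edges to the left of $g$ are attached to $g^-$, and edges to its right to $g^+$. The left edges are consecutive around $g$, so the graph remains planar. We regard $g^-$ as the left end of the gate.

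### 3.2. Arc Lengths and Flows

The slope and intercept of every segment are multiples of $1/(2QH)$. The horizontal coordinate of every node is therefore a fraction with denominator at most $2QHS$. With $K=4(2QHS)^2$, every edge other than a gate has a horizontal extent $\Delta$ satisfying $K\Delta\ge4$.

Let $C=S^2+1$, and for $m\in\mathcal M$ define

$$
\varphi_m(y,z)=\bigl(C-m(m+\rho)\bigr)y+(2m+\rho)z .
$$

Along a segment of slope $\sigma$, this function increases with $y$ at the rate

$$
\alpha_m(\sigma)=C+\sigma^2-(\sigma-m)(\sigma-m-\rho)\ \ge\ C-m(m+\rho)\ \ge\ 1. \tag{1}
$$

The rate equals $C+\sigma^2$ if the segment has class $m$, and is at most $C+\sigma^2-1$ otherwise.

For a node $i$ located at $(y,z)$, let $\Phi_m(i)=\lfloor K\varphi_m(y,z)\rfloor$, increased by one if $i$ is the right end of a gate. Give every gate length one. Give every other edge, with left end $i$, right end $j$ and class $m$, the length $\Phi_m(j)-\Phi_m(i)$.

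**Lemma 3.** *Every edge other than a gate has integer length at least three. For each $m\in\mathcal M$, a path from $i$ to $j$ has length at least $\Phi_m(j)-\Phi_m(i)$. Equality holds if and only if the path moves from left to right and uses only gates and edges of class $m$.*

*Proof.* Every $\Phi_m$ increases by exactly one along a gate. Consider another edge, of slope $\sigma$ and extent $\Delta$, traversed from left to right. The increase of $\Phi_m$ lies strictly between $K\Delta\alpha_m(\sigma)-2$ and $K\Delta\alpha_m(\sigma)+1$. By (1), it exceeds two for every $m$. Taking $m$ to be the class of the edge, we see that its length is at least three and exceeds $K\Delta(C+\sigma^2)-2$.

For any other $m$, the increase is less than

$$
K\Delta(C+\sigma^2-1)+1\le K\Delta(C+\sigma^2)-3,
$$

and hence less than the length. Finally, every $\Phi_m$ decreases along an edge traversed from right to left. Summing over the path proves the lemma. □

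We create one flow $f$ for each interior bundle $(m,b)$. Let $o_f$ be the left end of its lowest lane, and $t_f$ the right end of its highest lane. Put $D_f=\Phi_m(t_f)-\Phi_m(o_f)$. A *staircase* of $f$ is a path from $o_f$ to $t_f$ that follows lanes of the bundle to the right and crosses each of its $h$ strips by one ramp of that strip. A staircase contains exactly $h$ gates.

**Lemma 4.** *(i) Choose one ramp in each strip of the bundle of $f$. If their gates, from the lowest strip to the highest, lie in increasing and pairwise nonadjacent windows, then these ramps belong to a staircase.*

*(ii) The distance from $o_f$ to $t_f$ is $D_f$, and the shortest paths are exactly the staircases.*

*Proof.* In (i), consecutive gates are more than $\ell\ge2H$ columns apart. Each ramp therefore ends before the next one begins, and the lanes connect them. Since every strip of the bundle has a ramp with its gate in any given column, and $R\ge2h$, staircases exist.

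By Lemma 3, staircases have length $D_f$ and no path is shorter. Conversely, a path of length $D_f$ moves to the right on gates and edges of class $m$. The quantity $z-my$ never decreases along it, so it stays between the extreme lanes of the bundle. Once it enters a ramp, it must follow it to the next lane, because the ramps of a strip are disjoint. It is therefore a staircase. □

Add a new node $s_f$ and join it to $o_f$ in two ways. The *access road* is a path of two unit edges. The *bypass* is a single edge of length $\lfloor\lambda(D_f+2)\rfloor-D_f\ge2$. These additions preserve planarity and give $\xi_f=D_f+2$. By Lemma 4,

$$
\text{a path of }f\text{ through its bypass is tolerable if and only if it continues along a staircase.} \tag{2}
$$

Finally, let $B=\nu|\Omega|$. Replace every edge other than the gates and the access road edges by $B$ internally disjoint paths of unit edges, each as long as the edge it replaces. Turn every edge into two opposite arcs with station cost one, and set $c_f=B$ for all flows.

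The resulting network is planar and two-way, with unit lengths and unit station costs. For fixed $\lambda$, the number of segments and all lengths before replacement are polynomially bounded, so the construction takes polynomial time.

An interior bundle contains $hH$ sites of each column. Each slope therefore has at most $M/(hH)$ interior bundles, and

$$
|F|\le JM/H\le|\Omega|. \tag{3}
$$

### 3.3. A Density Lemma

Covering a flow only requires closing about one strip out of $h$ at any position along its bundle. We now show that doing so in $h$ different directions involves a constant fraction of all sites. The proof adapts the second-moment argument of Córdoba (1977) for Kakeya sets.

A *tile* is the set of sites lying in one strip and one window. A bundle thus has $h$ tiles in each window.

**Lemma 5.** *Let $\mathcal M'\subseteq\mathcal M$ consist of $h$ slopes, and let $Z\subseteq\Omega$. Suppose that, for every interior bundle with slope in $\mathcal M'$, the set $Z$ contains one of its tiles in all but at most $2h$ windows. Then $|Z|\ge|\Omega|/4$.*

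*Proof.* For each $m\in\mathcal M'$, each $b\in\mathbb Z$ and each window, designate one strip of bundle $(m,b)$. Whenever possible, choose one whose tile in that window lies in $Z$. Let $E_m$ be the union of the designated tiles of slope $m$.

We first bound $E_m\setminus Z$. The interior bundles contribute at most

$$
\frac M{hH}\cdot2h\cdot H\ell=\frac{2|\Omega|}R
$$

sites. Two points of one bundle with $1\le y\le W$ differ in height by less than $hH+SW=M/R$. The sites of noninterior bundles therefore lie in the lowest or highest $M/R$ rows. Hence

$$
|E_m\setminus Z|\le4|\Omega|/R. \tag{4}
$$

Next, in any column, $z-my$ takes $M$ consecutive integer values, and $hH$ divides $M$. The column contains at least $M/(hH)-1$ whole bundle sections and meets at most $M/(hH)+1$ bundles. It thus has between $M/h-H$ and $M/h+H$ sites of $E_m$. Since $M\ge RhH$,

$$
\Bigl(1-\frac1R\Bigr)\frac{|\Omega|}h\le|E_m|\le\Bigl(1+\frac1R\Bigr)\frac{|\Omega|}h. \tag{5}
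$$

Now take distinct $m,m'\in\mathcal M'$, put $\eta=|m-m'|\in[1,S]$, and fix a window. Its sites lie on lines $z=my+\beta$, where $\beta$ ranges over at most $M+S\ell$ consecutive integers. The number of these lines in designated strips of slope $m$ is at most

$$
H\Bigl(\frac{M+S\ell}{hH}+2\Bigr)\le\Bigl(1+\frac2R\Bigr)\frac Mh .
$$

On one such line, the values of $z-m'y$ in the window form an arithmetic progression with $\ell$ terms and difference $\eta$. This progression meets at most $\eta\ell/(hH)+2$ bundles of slope $m'$. Each designated strip contains at most $H/\eta+1$ of its terms. The line therefore contains at most

$$
\frac\ell h\Bigl(1+\frac{2hH}{\eta\ell}\Bigr)\Bigl(1+\frac\eta H\Bigr)\le\frac{25}{16}\cdot\frac\ell h
$$

sites of $E_{m'}$ in the window. Summing over the lines and windows, and using $R\ge64$, we obtain

$$
|E_m\cap E_{m'}|\le2|\Omega|/h^2. \tag{6}
$$

By the Cauchy–Schwarz inequality, (5) and (6),

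$$
\Bigl|\bigcup_{m\in\mathcal M'}E_m\Bigr|\ \ge\ \frac{\bigl(\sum_m|E_m|\bigr)^2}{\sum_{m,m'}|E_m\cap E_{m'}|}\ \ge\ \frac{(1-1/R)^2}{3+1/R}\,|\Omega|\ \ge\ \frac5{16}|\Omega| .
$$

By (4), at most $4h|\Omega|/R=|\Omega|/16$ of these sites lie outside $Z$. □

### 3.4. Inapproximability and the Pathcut Relaxation

**Proposition 1.** *The constructed instance satisfies $\mathrm{OPT}\le2\tau|\Omega|$. Conversely, from any set of stations $X$ one can compute in polynomial time a set $Y$ that satisfies all clauses, with*

$$
|Y|\le4(1+\ln J)\operatorname{cost}(X)/|\Omega| .
$$

*Proof.* Let $Y^*$ be a satisfying set of size $\tau$. Place a station on the arc $(g^-,g^+)$ of every gate of a variable in $Y^*$. Place another on one arc of each access road, directed toward $o_f$.

Consider a flow of clause $k$, and let $T_{k,a}\subseteq Y^*$. Every staircase of this flow uses a gate of a variable in $T_{k,a}$, so the flow is covered by (2). By (3), the cost is at most $\tau|\Omega|+|F|\le2\tau|\Omega|$.

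For the converse, if $\operatorname{cost}(X)\ge B=\nu|\Omega|$, we return all variables. Otherwise $X$ covers every flow, because $c_f=B$. Moreover $|X|<B$, so every replaced edge has a copy without stations.

For a site $\omega$, let $Y_\omega$ be the set of variables whose gate at $\omega$ exists and has a station on $(g^-,g^+)$. Then $\sum_\omega|Y_\omega|\le|X|$. Let $Z_k$ be the set of sites $\omega$ for which $Y_\omega$ satisfies clause $k$.

Fix an interior bundle $(m,b)$ of clause $k$. Call a window *open* if none of the bundle's tiles in it lies in $Z_k$. In an open window, every strip $(m,bh+a)$ has a site $\omega$ with $T_{k,a}\not\subseteq Y_\omega$. It therefore has a ramp whose gate lies in that window and can be crossed from left to right without meeting a station.

Suppose that $2h-1$ windows were open. Taking every second one gives $h$ pairwise nonadjacent open windows. Lemma 4(i) and (2) then yield a tolerable path without stations, which is a contradiction.

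Lemma 5 thus applies to the slopes of clause $k$ and gives $|Z_k|\ge|\Omega|/4$. For a uniformly random site $\omega$, the set $Y_\omega$ satisfies each clause with probability at least $1/4$, and its expected size is at most $|X|/|\Omega|$. We apply Lemma 1 and return the union of the selected sets. □

*Proof of Theorem 1(a).* By Proposition 1, a ratio $\gamma(n)$ for the EFCP gives a ratio $8(1+\ln J)\gamma(n)$ for MMSA$_3$, where $n$ is polynomial in the size $s$ of the MMSA$_3$ instance. For $\gamma(n)=2^{\log^{1-\varepsilon}n}$ and large $s$, this is at most $2^{\log^{1-\varepsilon/2}s}$. Instances of bounded size can be solved by enumeration, so Lemma 2 applies. □

The same construction gives an unconditional limit on the pathcut model.

**Proposition 2.** *There is a constant $\delta>0$ with the following property. For every fixed rational $\lambda\ge1$, there are arbitrarily large planar two-way instances, with unit lengths and unit station costs, on which OPT is at least $n^\delta$ times the value of the linear relaxation of PM.*

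*Proof.* Let $q$ be a prime, and let the variables be the $q^2$ points of $\mathbb F_q^2$. Create one clause for each slope in $\mathbb F_q$, whose terms are the $q$ lines of that slope. Thus $J=h=q$.

A satisfying set contains $q$ lines, any two of which share one point. Hence $\tau\ge q^2-\binom q2\ge q^2/2$, and Proposition 1 gives

$$
\mathrm{OPT}\ge\frac{q^2|\Omega|}{8(1+\ln q)} .
$$

In the relaxation, set $x=1/q$ on each arc $(g^-,g^+)$, and $x=1$ on one arc of each access road directed toward $o_f$. Set all other variables to zero. Every staircase has $q$ gates, so this solution is feasible by (2). Its value is at most $q|\Omega|+|F|\le2q|\Omega|$.

The ratio is at least $q/(16(1+\ln q))$, while $n$ is bounded by a polynomial in $q$ whose degree does not depend on $\lambda$. □

**Remark 1.** Polynomial gaps for path constraints were already known when the length bound exceeds the shortest distance (Baier et al. 2010). Proposition 2 includes $\lambda=1$, where covering a single flow is a minimum cut problem.

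### 3.5. Hub Formulation

We now turn to directed networks of treewidth at most $\theta$, with arbitrary station costs and flows. Let $L=\max_fL_f$.

Every graph of treewidth at most $\theta$ has a nonempty set of at most $\theta+1$ nodes whose removal leaves components with at most half of its nodes (Robertson and Seymour 1986a). For fixed $\theta$, such a set can be found by enumeration. We apply this fact recursively, as in distance labeling (Gavoille et al. 2004).

The first *piece* is $N$. In each piece $U$, choose such a separator $\Gamma_U$ of the subgraph induced by $U$, and call its nodes *hubs*. The components left after removing $\Gamma_U$ from this subgraph are again pieces. Let $A(U)$ be the set of arcs with both ends in $U$.

There are at most $n$ pieces, and each arc belongs to $A(U)$ for at most $1+\log_2n$ of them. Every path visits a hub of the smallest piece that contains it.

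A *target* of $U$ is a triple $(i,j,q)$, where $i,j\in U$, at least one of them is in $\Gamma_U$, and $q\in\{0,\dots,L\}$. A set $Y\subseteq A(U)$ *meets* this target if the distance from $i$ to $j$ in $(U,A(U)\setminus Y)$ exceeds $q$. We use a variable $\mu_{U,Y}$ for each $Y\subseteq A(U)$, and abbreviate

$$
\psi_U(i,j,q)=\sum_{Y\text{ meets }(i,j,q)}\mu_{U,Y}.
$$

The hub model (HM) is the following linear program in nonnegative variables $x$, $u$ and $\mu$:

$$
\text{(HM)}\quad\text{minimize}\quad\sum_{(i,j)\in A}w_{ij}x_{ij}+\sum_{f\in F}c_f\xi_fu_f
$$

subject to, for every piece $U$,

$$
\sum_{Y\subseteq A(U)}\mu_{U,Y}=1, \tag{7}
$$

$$
\sum_{Y\ni(i,j)}\mu_{U,Y}\le x_{ij}\qquad(i,j)\in A(U), \tag{8}
$$

$$
\psi_U(s_f,b,q)+\psi_U(b,t_f,L_f-q)+u_f\ge1. \tag{9}
$$

Constraints (9) are imposed for all $f\in F$ with $s_f,t_f\in U$, all $b\in\Gamma_U$ and all $q\in\{0,\dots,L_f\}$. They state that a covered flow cannot both reach a hub within distance $q$ and finish its trip within the remaining distance.

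**Proposition 3.** *The optimal value of HM is at most OPT.*

*Proof.* Given $X$, let $x$ be its incidence vector and put $\mu_{U,X\cap A(U)}=1$ for every piece. Set $u_f=1$ for the uncovered flows and all other variables to zero. A violation of (9) would give a covered flow a station-free walk of length at most $L_f$, and hence a station-free tolerable path. The solution is therefore feasible. Its value is at most $\operatorname{cost}(X)$ because $\xi_f\le\xi_f(X)$. □

### 3.6. Pricing Problem

The model has exponentially many columns. We price them by using distance labels as states of a dynamic program, as Kolman (2017) does for a single flow.

**Proposition 4.** *For fixed $\theta$, an optimal solution of HM can be computed, as an explicit list of its nonzero variables, in time polynomial in the input size and $L$.*

*Proof.* The numbers of rows and of variables $x$ and $u$ are polynomial in the input size and $L$. By the ellipsoid method (Grötschel, Lovász, and Schrijver 1988), it suffices to separate the dual constraints of the variables $\mu$. For a piece $U$, this means minimizing

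$$
\sum_{(i,j)\in Y}\bar w_{ij}-\sum_{(i,j,q)\text{ met by }Y}\bar p_{ijq} \tag{10}
$$

over $Y\subseteq A(U)$. Here the costs $\bar w\ge0$ and the prizes $\bar p\ge0$ come from the dual variables of (8) and (9).

For every $i\in U$ and $b\in\Gamma_U$, introduce labels $\pi_b^+(i),\pi_b^-(i)\in\{0,\dots,L+1\}$, with $\pi_b^+(b)=\pi_b^-(b)=0$. An arc $(i,j)\in A(U)$ is *violated* if, for some $b\in\Gamma_U$,

$$
\pi_b^+(j)>\pi_b^+(i)+d_{ij}\qquad\text{or}\qquad\pi_b^-(i)>\pi_b^-(j)+d_{ij}.
$$

A labeling pays $\bar w_{ij}$ for each violated arc. If $i\in\Gamma_U$, it collects the prize of $(i,j,q)$ when $\pi_i^+(j)>q$. Otherwise $j\in\Gamma_U$, and it collects this prize when $\pi_j^-(i)>q$.

Given a labeling, let $Y$ be its set of violated arcs. In $(U,A(U)\setminus Y)$, the labels $\pi_b^+$ and $\pi_b^-$ are lower bounds on the distances from and to $b$. Thus $Y$ meets every target whose prize is collected, and (10) is at most the value of the labeling.

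Conversely, given $Y$, use these distances, truncated at $L+1$, as labels. Only arcs of $Y$ are violated, and the prize of every target met by $Y$ is collected. The two minima therefore coincide.

The value of a labeling is a sum of node terms and arc terms, and each node has at most $(L+2)^{2(\theta+1)}$ states. A tree decomposition of width $\theta$ can be computed in polynomial time (Bodlaender 1996). Dynamic programming over it finds an optimal labeling with at most $(L+2)^{2(\theta+1)^2}$ states per bag. □

### 3.7. Rounding

**Proposition 5.** *For fixed $\theta$, the EFCP on networks of treewidth at most $\theta$ can be approximated, deterministically and in time polynomial in the input size and $L$, within the ratio*

$$
\max\bigl\{2\lambda,\ 4(1+2\ln n)(1+\log_2n)\bigr\}.
$$

*Proof.* Let $(x,u,\mu)$ be an optimal solution of HM. Call a target of $U$ *likely* if its value $\psi_U$ is at least $1/4$. For each ordered pair $(i,j)$ that has a likely target, retain the one with the largest $q$. At most $n^2$ targets are retained in each piece.

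By (7), the variables $\mu_{U,Y}$ form a probability distribution. By (8), its expected station cost is at most $\sum_{(i,j)\in A(U)}w_{ij}x_{ij}$. Apply Lemma 1 to the retained targets, and let $Y_U$ be the union of the selected sets. If there is no such target, take $Y_U=\emptyset$. Adding stations never decreases a distance, so $Y_U$ meets every likely target of $U$.

Let $X=\bigcup_UY_U$. Each arc lies in at most $1+\log_2n$ pieces, and hence

$$
\sum_{(i,j)\in X}w_{ij}\le4(1+2\ln n)(1+\log_2n)\sum_{(i,j)\in A}w_{ij}x_{ij}. \tag{11}
$$

We claim that $X$ covers every flow with $u_f\le1/2$. Suppose that such a flow has a tolerable path $p$ without stations. Let $U$ be the smallest piece containing $p$, let $b\in\Gamma_U$ lie on $p$, and let $q$ be the length of $p$ from $s_f$ to $b$.

The rest of $p$ has length at most $L_f-q$. Thus $Y_U$ meets neither $(s_f,b,q)$ nor $(b,t_f,L_f-q)$. By (9), however, the values $\psi_U$ of these two targets sum to at least $1/2$, so one of them is likely. This contradiction proves the claim.

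Every uncovered flow therefore has $u_f>1/2$, and its damage is at most $\lambda c_f\xi_f\le2\lambda c_f\xi_fu_f$. The result follows from (11) and Propositions 3 and 4. □

*Proof of Theorem 1(b).* Graphs that exclude a fixed planar graph as a minor have bounded treewidth (Robertson and Seymour 1986b). For fixed $\lambda$ and unary lengths, $L$ is polynomial in the input size. Proposition 5 then applies. □

**Remark 2.** The dichotomy also holds for undirected length-bounded multicut with unit lengths, in which edges are deleted so that every given pair is at distance greater than a common bound $L$. For part (a), take $L=2+\max_fD_f$, omit the access roads, and give each bypass length $L-D_f$. For part (b), we may assume $L<n$. Set $L_f=L$, fix $u=0$, and replace each edge by two arcs, which loses a factor of at most two.

## 4. Conclusions

For a fixed tolerance and unary integer lengths, and unless P = NP, the EFCP admits a polylogarithmic approximation on a minor-closed class exactly when that class has bounded treewidth. On planar networks, intercepting drivers who accept bounded detours is thus much harder to approximate than intercepting drivers who follow a fixed path or accept any detour. The reason is that a length bound can prevent drivers from turning at a junction, so that crossing roads behave as if they did not meet. Planarity also fails to guarantee a strong pathcut relaxation, even for $\lambda=1$.

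These are worst-case results. The hard instances have many flows and rely on length differences that are small relative to the trips. They therefore say nothing about a single flow on a planar network, or about algorithms allowed to relax the tolerance. We also leave open whether Theorem 1(b) extends to lengths given in binary, and whether its ratio can be reduced to a constant.
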